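# Rectified Flows Can Leak Anywhere: The Extremal Train–Test Gap in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rectified Flow often reconstructs its training samples better than fresh ones. Sesmat et al. (2026) observed that this gap is bell-shaped in the interpolation parameter $\lambda$, derived the bell for least squares on isotropic Gaussian data, and proposed that the shape is universal. We determine how far such a law can extend. Our setting has per-coordinate losses, dimension $d\to\infty$, data of concentrated norm, and a prior on the data law. For each exponential growth rate of the sample size $n$, we characterize exactly the limits of the largest gap compatible with near-optimal test loss.

The bell is the upper envelope of these limits, but it does not govern their shape. Up to a positive factor, every nonnegative function of bounded variation with compact support in $(0,1)$ occurs. Each such shape can be forced on *every* near-optimal learner, by data whose moments up to any fixed order are Gaussian within sampling error. These examples use $n=e^{\Theta(d)}$ and an arbitrarily small constant fraction of repeated points. When $n\to\infty$ subexponentially, no gap short of the whole test loss can be forced, but the Bayes-optimal learner still realizes every such shape. As an application, we confine the leading-order signal of a nearly perfect membership attack to any prescribed window of $\lambda$.

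## 1. Introduction

Auditing a generative model for traces of its training data requires deciding where to look. Rectified Flows (Liu et al., 2023; Lipman et al., 2023) are trained along the path $X_\lambda=(1-\lambda)X_0+\lambda X_1$ from noise to data, and each position on it gives a separate test of membership. A general law for the train–test gap would tell an auditor which positions to test and a defender which to protect.

Sesmat et al. (2026) propose such a law. For standard Gaussian noise and data, their analysis of least squares gives a gap proportional to

$$B(\lambda)=\frac1{\lambda^2+(1-\lambda)^2},$$

which peaks at $\lambda=1/2$. They find a bell in all their experiments. They also argue that covariances locate its peak whenever skewness, kurtosis and correlations indicate nearly isotropic Gaussian data.

One can distort a gap curve by designing a bad learner, so a meaningful test of this law must restrict the learner. We ask which curves arise when the test loss is nearly as small as possible, and which of them the data can impose on all such learners at once.

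**Paper organization and contributions.** Section 2 reviews earlier work. Section 3 defines the *extremal gap*, the largest gap compatible with near-optimal test loss. Section 4 characterizes its high-dimensional limits: Theorem 4.2 shows that every limit has an explicit form, and Theorem 4.3 shows that every curve of that form can be forced on all near-optimal learners, up to a factor arbitrarily close to one. We then identify the possible shapes and treat subexponential sample sizes. Section 5 gives the consequence for membership inference. Appendix A contains the proofs.

## 2. Related Work

**Membership signals along the path.** Matsumoto et al. (2023) found that intermediate noise levels are the most exposed in diffusion models. Dodson et al. (2026) and Kaiser and Kollmann (2026) explain an intermediate gap through the geometry around training points. Our starting point is Sesmat et al. (2026). We do not contradict their least-squares theorem. We limit its extension to other learners and to data with Gaussian low-order moments.

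**Memorization thresholds.** Biroli et al. (2024) located the noise level at which the empirical score collapses onto training points. Hunt et al. (2026) showed, under a tail condition, that this happens when mutual information reaches $\log n$, and gave a pointwise criterion. Theirs is the closest general result. Our Proposition 4.1 is a non-asymptotic version with the posterior predictive in place of the data law, and its first step is a standard soft-covering estimate (Cuff, 2013). These works compute a threshold for given data, whereas we determine the set of all possible curves. Farghly et al. (2026) show that small training and test score errors together require exponentially many samples. Their bound concerns errors below an absolute constant, while ours are measured per coordinate.

**Necessary memorization.** Feldman (2020) and Brown et al. (2021) use priors with many rare subpopulations to show that accurate learners must memorize. We borrow this mechanism, in the form of a Dirichlet process. Prescribing a curve is in the spirit of Chen et al. (2021), who prescribe regression risk as a function of the number of features.

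**Estimation in Gaussian noise.** We use the I-MMSE relation (Guo et al., 2005) and the differential inequality behind the single-crossing property (Guo et al., 2011). The staircase error curves of superposition codes are due to Merhav et al. (2010) and Bustin and Shamai (2013). Lemma A.3 proves the form of their result that we need.

## 3. Mathematical Setup

### 3.1 Distributions and Interpolation

Let $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim\nu$ be independent, and put $V=X_1-X_0$. The loss of a velocity field $v$ is

$$L_\nu(v,\lambda)=\tfrac1d\,\mathbb E\,|v(X_\lambda,\lambda)-V|^2 .$$

It is minimized by $v_\nu=\mathbb E[V\mid X_\lambda]$, with value $L^*_\nu(\lambda)$, and

$$L_\nu(v,\lambda)=L_\nu^*(\lambda)+\tfrac1d\,\mathbb E\,|(v-v_\nu)(X_\lambda,\lambda)|^2. \tag{1}$$

For $\nu=\mathcal N(0,I_d)$ we have $L^*_\nu=B$. The signal-to-noise ratio at $\lambda$ is $t_\lambda=\lambda^2/(1-\lambda)^2$.

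### 3.2 Training and Test Sets

A *problem* consists of $d$, $n$ and a prior on a data law $P$, whose mean $\bar P=\mathbb EP$ has finite second moment. A fixed law is a special case. The training set $S$ consists of $n$ independent draws from $P$. Write $\hat P$ for its empirical law and $Q=\mathbb E[P\mid S]$ for the posterior predictive.

A *learner* is any measurable, possibly randomized, map from $S$ to a field $v$. It may depend on the prior. Its losses, assumed finite, and its gap are

$$L^{\rm test}=\mathbb EL_P(v,\cdot)=\mathbb EL_Q(v,\cdot),\qquad L^{\rm train}=\mathbb EL_{\hat P}(v,\cdot),\qquad \Delta=L^{\rm test}-L^{\rm train}.$$

Both losses use fresh noise, as in the detection protocol of Sesmat et al. We study sequences of problems under two assumptions.

**Assumption 3.1 (Growth rate).** $d\to\infty$ and $\alpha_d:=\frac2d\log n\to\alpha\in[0,\infty)$.

**Assumption 3.2 (Concentrated norm).** $\mathbb E\big||X|^2/d-1\big|\to0$ for $X\sim\bar P$.

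Our examples satisfy more. Call a problem *Gaussian to order $k$* if $\bar P$ has the moments of $\mathcal N(0,I_d)$ up to order $2k$, and every polynomial $h$ of degree at most $k$ satisfies

$$\mathbb E\Big(\int h\,dP-\mathbb Eh(X_0)\Big)^2\le\frac{\operatorname{Var}h(X_0)}{n}.$$

The moments of $P$ are then at least as close to Gaussian, in mean square, as those of $n$ truly Gaussian samples. For $k\ge2$ and $d\to\infty$ this implies Assumption 3.2. The case $k=4$ covers skewness, kurtosis and covariance.

### 3.3 Loss Decomposition and the Extremal Gap

The *Bayes learner* $v_Q$ minimizes the test loss at every $\lambda$. Define the nonnegative excess losses $\varepsilon=L^{\rm test}-\mathbb EL_Q^*$ and $\varepsilon^{\rm train}=L^{\rm train}-\mathbb EL^*_{\hat P}$. Then

$$\Delta=\Delta^*+\varepsilon-\varepsilon^{\rm train},\qquad\text{where}\quad \Delta^*=\mathbb EL_Q^*-\mathbb EL^*_{\hat P}. \tag{2}$$

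We call $\Delta^*$ the **extremal gap**. A sequence of learners is *near-optimal* if $\int_0^1\varepsilon\to0$. By (2), its gap cannot asymptotically exceed $\Delta^*$. This bound is attained.

**Proposition 3.3 (Attainment).** Under Assumptions 3.1 and 3.2, the learner $v_{(Q+\hat P)/2}$ has $\int_0^1(\varepsilon+\varepsilon^{\rm train})=O(d^{-1/2})$.

In particular, if the gaps of all near-optimal learners share a limit in $L^1(0,1)$, then $\Delta^*$ has that limit too.

## 4. Theoretical Analysis

### 4.1 The Cumulative Gap: Information Beyond $\log n$

Let $Y=\sqrt t\,X+Z$, where $X\sim\nu$ and $Z$ is an independent standard Gaussian with density $\varphi$. Write $\nu_t$ for the density of $Y$, and define the normalized information density

$$\iota_\nu(t)=\frac2d\log\frac{\varphi(Z)}{\nu_t(Y)}.$$

**Proposition 4.1 (Cumulative gap).** For every problem and every $\lambda\in(0,1)$,

$$\left|\int_0^\lambda\frac{2s}{1-s}\,\Delta^*(s)\,ds-\mathbb E\big(\iota_Q(t_\lambda)-\alpha_d\big)_+\right|\le\frac5d .$$

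Informally, a sample starts to contribute to the gap once its noisy version identifies it among $n$ candidates. It stops when even an unseen sample of its kind can be reconstructed exactly.

### 4.2 The Exact Set of Profiles

Call $\ell$ *admissible* if $\ell(t)=1/(t+b(t))$ for a nondecreasing, right-continuous $b:[0,\infty)\to[1,\infty]$. Put $K_\ell(t)=\int_0^t\ell$. Let $\mathcal F_\alpha\subset L^1(0,1)$ consist of the functions

$$f(\lambda)=\frac{1}{(1-\lambda)^2}\,\mathbb E\Big[\ell(t_\lambda)\,\mathbf 1\{K_\ell(t_\lambda)>\alpha\}\Big], \tag{3}$$

where $\ell$ is any random admissible function.

**Theorem 4.2 (No other profile occurs).** Under Assumptions 3.1 and 3.2, every sequence of problems has a subsequence along which $\Delta^*$ converges in $L^1(0,1)$ to an element of $\mathcal F_\alpha$.

**Theorem 4.3 (Forcing a profile).** Let $f$ be given by (3), let $k\ge2$ and $\eta\in(0,1/2]$, and let $(d,n)$ satisfy Assumption 3.1. There are problems, Gaussian to order $k$, on which $|\Delta^*-(1-\eta)f|\le r_d$ and **every** learner satisfies

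$$\big|\Delta(\lambda)-(1-\eta)f(\lambda)\big|\le\frac{1-\eta}{\eta}\,\varepsilon(\lambda)+r_d(\lambda),\qquad 0<\lambda<1. \tag{4}$$

The functions $r_d$ do not depend on the learner, are uniformly bounded, and tend to zero outside a countable set. Hence every near-optimal sequence has $\Delta\to(1-\eta)f$ in $L^1(0,1)$.

In these problems a test point is a copy of a training point with probability $\eta$, and otherwise comes from a fixed base law. For $f\ne0$, the coefficient in (4) is sharp on them: a learner that ignores $S$ achieves $\Delta=0$ and $\varepsilon\to\eta f$.

**Corollary 4.4 (Characterization).** The $L^1$ limits of $\Delta^*$ under Assumptions 3.1 and 3.2 are exactly the elements of $\mathcal F_\alpha$, which is closed and convex. Requiring the problems to be Gaussian to any fixed order $k\ge2$ leaves this set unchanged.

Exactly Gaussian data correspond to $\ell(t)=1/(1+t)$. The profile is then $B$ beyond the collapse point $\log(1+t_\lambda)=\alpha$, and zero before it.

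### 4.3 The Bell as an Envelope

For $u:(0,1)\to[0,\infty)$, let $\operatorname{TV}(u)$ be the essential total variation of its extension by zero to $\mathbb R$. The indicator of an interval has variation $2$.

**Corollary 4.5 (Possible shapes).** Fix $0<\lambda_1<\lambda_2<1$, and write $t_i=t_{\lambda_i}$ and $\alpha_1=\log(1+t_1)$.

1. For every $\alpha$, each $f\in\mathcal F_\alpha$ satisfies $0\le f\le B$.
2. The window $B\,\mathbf 1_{(\lambda_1,\lambda_2)}$ belongs to $\mathcal F_{\alpha_1}$.
3. Let $u\ge0$ vanish outside $[\lambda_1,\lambda_2]$. If $\operatorname{TV}(u)\le 2t_1/(1+t_1)$, then $uB\in\mathcal F_{\alpha_1}$. Conversely, if $uB\in\mathcal F_\alpha$ for some $\alpha$, then $\operatorname{TV}(u)\le2+\frac12\log(1+t_2)$.

Thus a function with compact support in $(0,1)$ can be forced, up to a positive factor, **if and only if it is nonnegative and of bounded variation**. The number of peaks, their positions and their relative heights are all free. Part 3 also determines the largest amplitude, up to a constant depending only on the support. In all these examples, the covariance formula of Sesmat et al., applied to $\bar P$, predicts one peak at $1/2$.

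### 4.4 Subexponential Sample Sizes

Corollary 4.5 uses exponentially many samples. Forcing those shapes requires this, but exhibiting them in an optimal learner does not.

**Theorem 4.6 (Small samples).** Suppose $d\to\infty$ and $\log n=o(d)$.

1. Under Assumption 3.2, some near-optimal sequence has $\int_0^1L^{\rm train}\to0$. The only gap that all near-optimal learners could share is therefore the whole test loss.
2. Suppose also that $n\to\infty$. For every $k\ge2$ and every $u\ge0$ with $\operatorname{TV}(u)\le2$, there are problems, Gaussian to order $k$, on which the Bayes learner has $\Delta\to uB$ in $L^1(0,1)$.

Part 2 applies, for example, when $n=d$.

## 5. Implications for Membership Inference

Given a query $x_1$, draw fresh noise $x_0$ and compute the score $d^{-1}|v(x_\lambda,\lambda)-(x_1-x_0)|^2$. Up to scaling, this is the reconstruction error used by Sesmat et al.

**Corollary 5.1 (A hidden window).** Take the problems constructed for Theorem 4.3 from the window of Corollary 4.5, with $\alpha=\alpha_1$. Fix $\lambda\in(0,1)\setminus\{\lambda_1,\lambda_2\}$ and any learners with $\varepsilon(\lambda)\to0$. The score has the following limits in distribution.

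| Query | $\lambda<\lambda_1$ | $\lambda_1<\lambda<\lambda_2$ | $\lambda>\lambda_2$ |
|---|---|---|---|
| Random training point | $B(\lambda)$ | $0$ | $0$ |
| Test point | $B(\lambda)$ | $B(\lambda)$ with probability $1-\eta$, otherwise $0$ | $0$ |

Inside the window, thresholding at $B(\lambda)/2$ has true positive rate tending to $1$ and false positive rate tending to $\eta$. With the window $(0.71,0.79)$, training and test scores nevertheless have identical limits at each of $\lambda=0.1,0.2,\dots,0.9$.

## 6. Discussion

**Limitations.** The examples are built from codes, and we make no claim that natural data resemble them or that gradient descent learns them. The characterization concerns leading-order losses. Smaller fluctuations, including gaps of order $1/n$, may reveal membership where the limiting profile vanishes. We study the measured gap itself and do not impose the uniform-approximation assumption under which Sesmat et al. identify it with a correlation term.

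Theorem 4.3 relies on overlap between training and test data, and some overlap is unavoidable. Suppose a set carries constant noised training mass but vanishing noised test mass. Adding to $v$, on that set, a vector of length $\sqrt d$ with a random sign raises each loss by the corresponding mass. This changes the gap at vanishing test cost.

**Implications.** No fixed number of moments can certify where a good model leaks. A guarantee for an audit or defense concentrated near a predicted peak needs further assumptions on the data or the learner.

## 7. Conclusion

For high-dimensional data of concentrated norm, formula (3) gives all limits of the extremal train–test gap. Each can be forced on all near-optimal learners up to a factor arbitrarily close to one. The Gaussian bell bounds the height of these profiles and leaves their shape essentially free.

## Impact Statement

These results identify a way in which privacy audits can give false reassurance. They involve no real data or deployed model.

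## A. Proofs

### A.1 Notation and Tools

With $X\sim\nu$ and $Y=\sqrt tX+Z$, put

$$I_\nu(t)=\mathbb E\iota_\nu(t),\qquad J_\nu(t)=\mathbb E\min(\iota_\nu(t),\alpha_d),\qquad m_\nu(t)=\tfrac1d\mathbb E|X-\mathbb E[X\mid Y]|^2 .$$

If $\nu$ is random, these are computed conditionally on $\nu$. We use the Gaussian Poincaré inequality $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|^2$ and four published facts.

- **(F1)** If $\nu$ has finite second moment, then $I_\nu(t)=\int_0^tm_\nu$ (Guo et al., 2005). The function $m_\nu$ is nonincreasing and at most $\min(\mathbb E|X|^2/d,\,1/t)$.
- **(F2)** If $\nu$ has bounded support, then $m_\nu'=-d^{-1}\mathbb E\operatorname{tr}(\operatorname{Cov}(X\mid Y)^2)$ (Payaró and Palomar, 2009). Jensen's inequality gives $m_\nu'\le-m_\nu^2$, so $1/m_\nu(t)-t$ is nondecreasing.
- **(F3)** The mean of an integrable map into $\mathbb R^N$ is a convex combination of at most $N+1$ of its values. This is the Richter–Tchakaloff theorem (Bayer and Teichmann, 2006).
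- **(F4)** If $P$ is a Dirichlet process with base law $\mu$ and concentration $\theta$, then $\bar P=\mu$ and $Q=(\theta\mu+n\hat P)/(\theta+n)$ (Ferguson, 1973). In particular, a second sample copies the first with probability $1/(\theta+1)$, and is otherwise an independent draw from $\mu$.

Since $X_\lambda/(1-\lambda)=\sqrt{t_\lambda}X_1+X_0$ and $X_1=X_\lambda+(1-\lambda)V$,

$$m_\nu(t_\lambda)=(1-\lambda)^2L^*_\nu(\lambda),\qquad I_\nu(t_\lambda)=\int_0^\lambda\frac{2s}{1-s}L_\nu^*(s)\,ds. \tag{5}$$

The zero field gives $L_\nu^*\le1+\mathbb E|X|^2/d$. So under Assumption 3.2, $\mathbb EL^*_Q$ and $\mathbb EL^*_{\hat P}$ are uniformly bounded.

For a positive random variable $\rho$, Jensen's inequality gives

$$\mathbb E|\log\rho|\le\log(\mathbb E\rho+\mathbb E\rho^{-1}). \tag{6}$$

**Lemma A.1 (Mixtures).** Let $\nu=\sum_{i=1}^Nw_i\nu^i$ be a mixture. Then $|I_\nu-\sum_iw_iI_{\nu^i}|$ and $|J_\nu-\sum_iw_iJ_{\nu^i}|$ are at most $\frac2d\log(N+1)$.

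*Proof.* Draw $i$ with probability $w_i$, then $X\sim\nu^i$. The ratio $\rho=\nu_t(Y)/\nu^i_t(Y)$ has mean $1$. Since $\rho\ge w_i$, we also have $\mathbb E\rho^{-1}\le N$. By (6), $\mathbb E|\iota_\nu-\iota_{\nu^i}|\le\frac2d\log(N+1)$. ∎

**Lemma A.2 (Differentiating limits).** Let $m_d$ and $m$ be nonincreasing, with $\int_0^tm_d\to\int_0^tm<\infty$ for every rational $t>0$. Then $m_d(t)\to m(t)$ at every continuity point $t>0$ of $m$.

*Proof.* Bound $m_d(t)$ between its averages over intervals with rational endpoints on either side of $t$. Pass to the limit, then shrink the intervals towards $t$. ∎

For a random admissible $\ell$, define the nonincreasing functions

$$T(t)=\mathbb E\ell(t),\qquad R(t)=\mathbb E[\ell(t)\mathbf 1\{K_\ell(t)\le\alpha\}].$$

With $f$ as in (3), they satisfy

$$\int_0^tT=\mathbb EK_\ell(t),\qquad\int_0^tR=\mathbb E\min(K_\ell(t),\alpha),\qquad f(\lambda)=\frac{(T-R)(t_\lambda)}{(1-\lambda)^2}. \tag{7}$$

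### A.2 Proof of Proposition 3.3: Attainment

Let $\nu=(Q+\hat P)/2$. For the learner $v_\nu$,

$$e:=\varepsilon+\varepsilon^{\rm train}=\mathbb E[2L_\nu^*-L_Q^*-L_{\hat P}^*].$$

This is nonnegative and uniformly bounded. Lemma A.1 and (5) give $\int_0^1\frac{2\lambda}{1-\lambda}e(\lambda)\,d\lambda\le4\log3/d$. Hence the integrals of $e$ over $(0,d^{-1/2})$ and $(d^{-1/2},1)$ are both $O(d^{-1/2})$. ∎

### A.3 Proof of Proposition 4.1: Cumulative Gap

By (5), it suffices to prove

$$|\mathbb EI_{\hat P}(t)-\mathbb EJ_Q(t)|\le 6\log 2/d. \tag{8}$$

Put $a=\varphi(Z)/n$ and $A_\nu=\max(a,\nu_t(Y))$, so that $\min(\iota_\nu,\alpha_d)=\frac2d\log(\varphi(Z)/A_\nu)$.

*From $\hat P$ to $P$.* Let $X$ be a uniformly chosen training point. The other points are independent of it given $P$, so

$$\mathbb E[\hat P_t(Y)\mid P,X,Z]=a+\tfrac{n-1}nP_t(Y)\le2A_P.$$

Conversely, $\hat P_t(Y)\ge a$ gives $A_P/\hat P_t(Y)\le1+P_t(Y)/\hat P_t(Y)$. The right side has mean $2$, because $Y$ has density $\hat P_t$ given $(P,S)$. Given $P$ alone, $X\sim P$. Jensen's inequality in both directions yields $|\mathbb EI_{\hat P}-\mathbb EJ_P|\le2\log2/d$.

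*From $P$ to $Q$.* Now let $X$ be a test point. Then $Y$ has density $P_t$ given $(P,S)$, and density $Q_t$ given $S$. Let $\hat P^+$ be the empirical law of $S$ together with $X$. By exchangeability, $Y$ has density $\hat P_t^+$ given $(P,\hat P^+)$. Set $H=a+\hat P_t(Y)=\frac{n+1}n\hat P_t^+(Y)$. Then

$$\frac{A_Q}{A_P}\le1+\frac{Q_t(Y)}{P_t(Y)},\qquad\frac{A_P}H\le1+\frac{P_t(Y)}{\hat P^+_t(Y)},\qquad\frac H{A_Q}\le1+\frac{\hat P_t(Y)}{Q_t(Y)}.$$

Each right side has mean $2$. Thus $-\log2\le\mathbb E\log(A_P/A_Q)\le2\log2$, and $|\mathbb EJ_P-\mathbb EJ_Q|\le4\log2/d$. This proves (8). ∎

### A.4 Proof of Theorem 4.2: No Other Profile Occurs

**Removing the noise.** For a test point $X$, define

$$\kappa_d(t)=\mathbb E[\iota_Q(t)\mid S,X]=\tfrac2d\operatorname{KL}\big(\mathcal N(\sqrt tX,I_d)\,\|\,Q_t\big)\ge0.$$

Let $\hat x(y)$ be the posterior mean under $Q$. Since $\nabla\log Q_t(y)=\sqrt t\,\hat x(y)-y$, the gradient of $\iota_Q(t)$ in $Z$ is $\frac{2\sqrt t}d(X-\hat x(Y))$. Poincaré's inequality and (F1) give

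$$\mathbb E(\iota_Q(t)-\kappa_d(t))^2\le\frac{4t}d\,\mathbb Em_Q(t)\le\frac4d. \tag{9}$$

**Compactness.** Write

$$\iota_Q(t)=\frac{|Y|^2-|Z|^2}d+\frac2d\log\frac{\varphi(Y)}{Q_t(Y)}.$$

The ratio in the logarithm has mean $1$, and $\log x\le x$. Hence $\kappa_d(t)\le t|X|^2/d+\xi_d$, with $\xi_d\ge0$ and $\mathbb E\xi_d=2/d$. By Assumption 3.2, this upper bound tends to $t$ in $L^1$, so $\kappa_d(t)$ is uniformly integrable. Pass to a subsequence along which $(\kappa_d(t))_{t\in\mathbb Q_{>0}}$ converges in law in the product topology.

**Identifying the limit.** Let $\kappa$ be any point in the support of the limit law. We show that $\kappa=K_\ell$ for an admissible $\ell$.

Fix a finite set $F\subset\mathbb Q_{>0}$ and $\delta>0$. By the portmanteau theorem and Assumption 3.2, the event

$$|\kappa_d(t)-\kappa(t)|<\delta\ \text{ for all }t\in F,\qquad|X|^2\le(1+\delta)d$$

has probability at least some $p>0$ for all large $d$. So there is a value of $S$ for which the set $A$ of such $X$ has $Q(A)\ge p$. Fix this $S$ and put $\nu=Q(\cdot\mid A)\le Q/p$. Then

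$$\int\kappa_d(t)\,d\nu=I_\nu(t)+\tfrac2d\operatorname{KL}(\nu_t\|Q_t),\qquad0\le\operatorname{KL}(\nu_t\|Q_t)\le\log(1/p).$$

For large $d$, it follows that $|I_\nu-\kappa|\le2\delta$ on $F$.

By (F2), $m_\nu(t)=1/(t+b(t))$, with $b$ nondecreasing and $b(0)\ge1/(1+\delta)$. Replacing $b$ by $\max(b,1)$ changes this function by at most $\delta$. We obtain an admissible $\ell$ with $|K_\ell(t)-\kappa(t)|\le(2+t)\delta$ on $F$.

Now let $F$ increase to $\mathbb Q_{>0}$ and $\delta\to0$. Helly's selection theorem, applied to $1/b$, and bounded convergence give an admissible $\ell$ with $K_\ell=\kappa$ on $\mathbb Q_{>0}$. It is the right derivative of the continuous extension of $\kappa$, so it depends measurably on $\kappa$. The limit law therefore defines a random admissible $\ell$.

**Conclusion.** For rational $t$, uniform integrability, (8) and (9) give

$$\mathbb EI_Q(t)\to\mathbb EK_\ell(t),\qquad\mathbb EI_{\hat P}(t)\to\mathbb E\min(K_\ell(t),\alpha).$$

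By Lemma A.2 and (7), $\mathbb Em_Q\to T$ and $\mathbb Em_{\hat P}\to R$ outside a countable set. By (5), $\Delta^*\to f$ almost everywhere. Bounded convergence finishes the proof. ∎

### A.5 Proof of Theorem 4.3: Forcing a Profile

Let $\ell$ be the random admissible function defining $f$.

#### A.5.1 A random code

**Lemma A.3 (Superposition codes).** For each $d$ there are a random element $\omega$, which includes $\ell$, and a law $\mu^\omega$ on $\mathbb R^d$ such that $\mathbb E\mu^\omega=\mathcal N(0,I_d)$ and $\mathbb E|\iota_{\mu^\omega}(t)-K_\ell(t)|\to0$ for every $t>0$.

*Proof.* Condition on $\ell$. Put $D=\lceil d^{1/4}\rceil$, $\tau_j=j/\sqrt D$ for $0\le j\le D$, and $\tau_{D+1}=\infty$. Set $s_0=1$ and $c_0=0$. For $1\le j\le D$, set

$$s_j=\frac1{b(\tau_j)},\qquad c_j=c_{j-1}+\log\frac{1+s_{j-1}\tau_j}{1+s_j\tau_j}.$$

Let $\Gamma_j(t)=c_j+\log(1+s_jt)$. The difference $\Gamma_{j-1}-\Gamma_j$ is nondecreasing and vanishes at $\tau_j$. Thus $\Gamma:=\min_j\Gamma_j$ equals $\Gamma_j$ on $[\tau_j,\tau_{j+1})$. Its derivative lies in $[0,1]$ and tends to $\ell$ almost everywhere. Therefore $\Gamma(t)\to K_\ell(t)$, and both lie in $[0,t]$.

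Build a tree of depth $D$ in which each node at depth $j-1$ has $\lceil e^{d(c_j-c_{j-1})/2}\rceil$ children. The number $M_j$ of nodes at depth $j$ satisfies

$$0\le\tfrac2d\log M_j-c_j\le2D\log 2/d.$$

Give each node at depth $j\ge1$ an independent $\mathcal N(0,(s_{j-1}-s_j)I_d)$ label. Let $\omega$ consist of $\ell$ and the labels. Choose a uniform path from the root to a leaf, and let $U_j$ be the sum of its first $j$ labels. Let $\mu^\omega$ be the law, given $\omega$, of

$$X=U_D+\sqrt{s_D}\,W,$$

where $W$ is an independent standard Gaussian. The variances sum to $1$, so $\mathbb E\mu^\omega=\mathcal N(0,I_d)$.

Let $\psi_j$ be the density of $\mathcal N(\sqrt tU_j,(1+s_jt)I_d)$ at $Y$, and put $\Psi=\max_j\psi_j/M_j$. We compare $\Psi$ with $\mu_t^\omega(Y)$ in both directions.

First condition on the chosen path, its labels, $W$ and $Z$. The density $\mu^\omega_t(Y)$ is an average over all paths. A fraction at most $1/M_j$ of them share exactly $j$ edges with the chosen one. The term for each such path has conditional mean $\psi_j$, since its remaining labels are independent Gaussians. Hence $\mathbb E[\mu_t^\omega(Y)/\Psi]\le D+1$.

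Next, $\psi_j/M_j\le q_j(Y)$, where $q_j$ is the average of the corresponding Gaussian densities over all nodes at depth $j$. The probability density $q_j$ depends only on $\omega$, and $Y$ has density $\mu_t^\omega$ given $\omega$. Hence $\mathbb E[\Psi/\mu_t^\omega(Y)]\le D+1$.

By (6), $\iota_{\mu^\omega}(t)$ is within $\frac2d\log(2D+2)$, in $L^1$, of

$$\frac2d\log\frac{\varphi(Z)}\Psi=\min_j\Big[\frac2d\log M_j+\log(1+s_jt)+\frac{|Z_j|^2-|Z|^2}d\Big].$$

Here $Z_j=(Y-\sqrt tU_j)/\sqrt{1+s_jt}$ is standard Gaussian given $\ell$, so $\mathbb E\big||Z_j|^2/d-1\big|\le\sqrt{2/d}$. Summing these errors over $j$ gives $\mathbb E|\iota_{\mu^\omega}(t)-\Gamma(t)|=O(d^{-1/4})$, uniformly in $\ell$. Average over $\ell$ using bounded convergence. ∎

#### A.5.2 A fixed base law with Gaussian moments

Enumerate the positive rationals. Apply (F3) to the following integrable functions of $\omega$: the moments of $\mu^\omega$ up to order $2k$, and the values of $I_{\mu^\omega}$ and $J_{\mu^\omega}$ at the first $d$ rationals. We obtain weights $w_i$ and $d^{O(k)}$ points $\omega_i$ that reproduce all their means.

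The deterministic law $\mu=\sum_iw_i\mu^{\omega_i}$ has exactly Gaussian moments up to order $2k$. By Lemmas A.1 and A.3, for every rational $t>0$,

$$I_\mu(t)\to\mathbb EK_\ell(t),\qquad J_\mu(t)\to\mathbb E\min(K_\ell(t),\alpha). \tag{10}$$

#### A.5.3 The prior

Let $P$ be a Dirichlet process with base law $\mu$ and concentration $\theta=n(1-\eta)/\eta\ge n$. By (F4),

$$Q=(1-\eta)\mu+\eta\hat P,\qquad\operatorname{Var}\Big(\int h\,dP\Big)=\frac{\operatorname{Var}_\mu h}{\theta+1}.$$

The problem is therefore Gaussian to order $k$.

We have $J_{\hat P}=I_{\hat P}$, because $\iota_{\hat P}\le\alpha_d$. Thus (8) and Lemma A.1 give

$$\mathbb EI_{\hat P}=\mathbb EJ_Q+O(1/d)=(1-\eta)J_\mu+\eta\,\mathbb EI_{\hat P}+O(1/d).$$

It follows that $\mathbb EI_{\hat P}=J_\mu+O(1/d)$. Lemma A.1 also gives $\mathbb EI_Q=(1-\eta)I_\mu+\eta\,\mathbb EI_{\hat P}+O(1/d)$. By (7), (10) and Lemma A.2,

$$m_\mu\to T,\qquad\mathbb Em_{\hat P}\to R,\qquad\mathbb Em_Q\to(1-\eta)T+\eta R \tag{11}$$

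at every $t>0$ where $T$ and $R$ are both continuous. At the corresponding $\lambda$, we conclude that $\Delta^*\to(1-\eta)f$ and

$$e_d:=\mathbb EL_Q^*-(1-\eta)L_\mu^*-\eta\,\mathbb EL^*_{\hat P}\to0.$$

For all $\lambda$, we have $0\le e_d\le2$.

#### A.5.4 Arbitrary learners

Every learner has $L^{\rm test}=(1-\eta)\mathbb EL_\mu(v,\cdot)+\eta L^{\rm train}$. Therefore

$$\varepsilon+e_d=(1-\eta)\big(\mathbb EL_\mu(v,\cdot)-L_\mu^*\big)+\eta\,\varepsilon^{\rm train}. \tag{12}$$

Both terms on the right are nonnegative, so $\varepsilon^{\rm train}\le(\varepsilon+e_d)/\eta$. By (2),

$$-\frac{1-\eta}\eta\,\varepsilon-\frac{e_d}\eta\le\Delta-\Delta^*\le\varepsilon.$$

Since $\eta\le1/2$, this proves (4) with $r_d=|\Delta^*-(1-\eta)f|+e_d/\eta$.

For sharpness, the fixed field $v_\mu$ has $\Delta=0$, because $\mathbb E\hat P=\mathbb EP$. Its excess loss $L^*_\mu-\mathbb EL^*_Q$ tends to $\eta f$ by (11). ∎

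### A.6 Proof of Corollary 4.4: Characterization

Theorem 4.2 gives one inclusion. For the other, apply Theorem 4.3 with $\eta=1/j$, and let $j\to\infty$ sufficiently slowly along the sequence $(d,n)$.

If $f_j\in\mathcal F_\alpha$ tend to $f$ in $L^1$, a second diagonal choice gives problems, Gaussian to order $2$, with $\Delta^*\to f$. Then $f\in\mathcal F_\alpha$ by Theorem 4.2. Convexity follows by mixing the laws of $\ell$. ∎

### A.7 Proof of Corollary 4.5: Possible Shapes

Part 1 follows from $\ell(t)\le1/(1+t)$ and $B(\lambda)=(1-\lambda)^{-2}(1+t_\lambda)^{-1}$. For part 2, take $\ell(t)=(1+t)^{-1}\mathbf 1\{t<t_2\}$. Then $K_\ell(t)>\alpha_1$ exactly when $t>t_1$.

*Sufficiency in part 3.* Put $\gamma=t_1/(1+t_1)$. Fix $t_1\le s<s'$ and let $b_0=s/t_1\ge1$. The function $\gamma(t+b_0)/(1+t)$ is nonincreasing, and equals $s/(1+s)\le1$ at $t=s$. So there is a random $\tau\in[0,s']$ with

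$$\Pr(\tau>t)=\gamma\,\frac{t+b_0}{1+t}\qquad(s\le t<s').$$

Take $\ell(t)=(t+b_0)^{-1}\mathbf 1\{t<\tau\}$. For $t<\tau$, we have $K_\ell(t)=\log(1+t/b_0)$, which exceeds $\alpha_1$ exactly when $t>s$. Hence $\gamma B\,\mathbf 1\{s<t_\lambda<s'\}\in\mathcal F_{\alpha_1}$.

Splitting level sets into intervals writes any nonnegative step function $u$ as a combination of interval indicators, with nonnegative weights summing to $\operatorname{TV}(u)/2$. The set $\mathcal F_{\alpha_1}$ is convex and contains $0$, so the claim holds for step functions. A general $u$ is the $L^1$ limit of its averages over uniform partitions of $[\lambda_1,\lambda_2]$, and these have no larger variation. Closedness finishes the argument.

*Necessity in part 3.* For admissible $\ell$, put $g(t)=(1+t)\ell(t)\in[0,1]$. Let $t<t'$ and $b=b(t)<\infty$. Since $b(t')\ge b$,

$$g(t')-g(t)\le\int_t^{t'}\frac{b-1}{(s+b)^2}\,ds\le\frac14\log\frac{1+t'}{1+t}.$$

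If $b(t)=\infty$, then $g$ vanishes from $t$ on.

The function $g(t)\mathbf 1\{K_\ell(t)>\alpha,\ t<t_2\}$ starts and ends at zero. It switches on at most once, with a jump of at most $1$, and subsequently rises by at most $\frac14\log(1+t_2)$ in total. Its variation is therefore at most $2+\frac12\log(1+t_2)$. Its expectation at $t=t_\lambda$ equals $u(\lambda)$ almost everywhere, and averaging does not increase variation. ∎

### A.8 Proof of Theorem 4.6: Small Samples

*Part 1.* Since $I_{\hat P}\le\alpha_d$ and $m_{\hat P}$ is nonincreasing, $m_{\hat P}(t)\le\alpha_d/t\to0$. Bounded convergence gives $\int_0^1\mathbb EL^*_{\hat P}\to0$. Now use the learner of Proposition 3.3.

*Part 2.* Restricting $u\ge0$ to a compact subinterval does not increase its variation. By the step approximation in A.7 and a diagonal argument, it suffices to obtain the limit $(1-\eta)uB$, where $\eta\in(0,1/2]$ is fixed and

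$$u=\sum_{i=1}^Nw_i\mathbf 1_{(a_i,a_i')},\qquad 0<a_i<a_i'<1,\quad w_i\ge0,\quad\sum_iw_i\le1.$$

Set $d_i=\lceil2\log n/\log(1+t_{a_i})\rceil$. Then $d_i\to\infty$ and $d_i=o(d)$. Theorem 4.3 and Corollary 4.5 give problems of dimension $d_i$ and sample size $n$ whose Bayes learners have gap tending to $(1-\eta)B\mathbf 1_{(a_i,a_i')}$ in $L^1$.

Let $P$ be a product containing $\lfloor w_id/d_i\rfloor$ blocks of type $i$, each with its law drawn independently from that prior. Make the remaining coordinates standard Gaussian. The posterior factorizes over blocks, so $Q$ is a product and $v_Q$ acts blockwise. Its gap is the average of the block gaps, weighted by dimension. The Gaussian coordinates contribute zero, so the gap tends to $(1-\eta)uB$.

It remains to check the moments. The product $\bar P$ has Gaussian moments up to order $2k$. Let $X,X'$ be two samples from $P$. By (F4), each block of $X'$ independently copies that of $X$ with probability at most $1/n$, and is otherwise resampled. Let $h=\sum_Ah_A$ be the orthogonal Hoeffding decomposition over sets of blocks. Then

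$$\operatorname{Var}\Big(\int h\,dP\Big)=\operatorname{Cov}(h(X),h(X'))\le\sum_{A\ne\emptyset}n^{-|A|}\,\mathbb Eh_A(X)^2\le\frac{\operatorname{Var}h(X)}n .$$

The problem is thus Gaussian to order $k$. ∎

### A.9 Proof of Corollary 5.1: A Hidden Window

Here $T(t)=(1+t)^{-1}\mathbf 1\{t<t_2\}$ and $R(t)=(1+t)^{-1}\mathbf 1\{t\le t_1\}$. Both are continuous at $t_\lambda$, so (11) gives

$$L_\mu^*(\lambda)\to B(\lambda)\mathbf 1\{\lambda<\lambda_2\},\qquad\mathbb EL^*_{\hat P}(\lambda)\to B(\lambda)\mathbf 1\{\lambda<\lambda_1\}.$$

Let the query be drawn from $\nu\in\{\mu,\hat P\}$. By (12), the learner's expected excess loss on $\nu$ tends to zero. If $\mathbb EL_\nu^*\to0$, Markov's inequality shows that the score tends to zero in probability.

Otherwise $\mathbb EL^*_\nu\to B(\lambda)$. The linear field $v^{\rm lin}(x,\lambda)=(2\lambda-1)B(\lambda)x$ has residual

$$v^{\rm lin}(X_\lambda,\lambda)-V=B(\lambda)\big(\lambda X_0-(1-\lambda)X_1\big).$$

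The unconditional law of $X_1$ is $\mu$, which has Gaussian moments up to order four. So the score of $v^{\rm lin}$ has mean $B(\lambda)$ and tends to $B(\lambda)$ in probability. Both $v$ and $v^{\rm lin}$ have vanishing excess loss on $\nu$. By (1), $d^{-1}\mathbb E|(v-v^{\rm lin})(X_\lambda,\lambda)|^2\to0$, so the score of $v$ also tends to $B(\lambda)$ in probability.

Given $S$, a random training point has law $\hat P$ and a test point has law $(1-\eta)\mu+\eta\hat P$. The table follows. ∎
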